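# SHARP RATES FOR LEARNING AN EXPERT'S OPTIMAL MATCHING WITH MANY GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

An expert pairs $\ell$ treated units with $\ell$ controls by minimizing a total quadratic distance that has $k$ unknown parameters. We determine, up to constant factors, how well this single matching reveals the distance and how well it predicts the expert's pairs in a new study. We assume Gaussian covariates, an exactly optimal expert, and a distance that spreads its weight over at least polylogarithmically many directions. When $k$ is at most a small multiple of $\ell$, the minimax error for the normalized distance is of order $(k/\ell)^{3/4}/\sqrt{\log\ell}$. In a new study whose size lies between $\ell$ and a fixed power of $\ell$, the minimax fraction of wrong pairs is of order $\min\{1,\sqrt{k/\ell}\}$. The results cover weighted Euclidean and Mahalanobis distances. A linear program without tuning parameters attains both rates, and additional unmatched units cannot improve them.

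*Keywords and phrases:* distance metric learning, inverse optimization, matching accuracy, minimax rate, random assignment.

## 1. Introduction.

Counties that adopt a public health measure usually differ from counties that do not. A common way to estimate the effect of the measure is to pair each treated county with a control so that the total distance between their baseline covariates is smallest (Rosenbaum, 1989). For $p$ covariates, the usual distances have the form

$$d_A(x,y)=(x-y)^TA(x-y). \tag{1}$$

A diagonal $A$ gives a *weighted Euclidean distance*, with $k=p$ parameters. A general $A$ gives a *Mahalanobis distance*, with $k=p(p+1)/2$ parameters. Choosing $A$ requires knowledge of which covariates matter.

Zhang, Shi and Huang (n.d.) proposed learning the distance from $\ell$ pairs formed by an expert. They judge the result by its *matching accuracy*, the fraction of the expert's pairs that it reproduces on new units. In their simulations, accuracy stays roughly constant when $\ell$ and $p$ grow in proportion. Their theorem compares an estimator with the same estimator computed from more pairs. It does not say how closely the expert's own distance can be recovered, or how many pairs a given accuracy requires.

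We answer both questions for an expert who matches Gaussian units optimally, under a distance that no small set of directions dominates. For $k$ at most a small multiple of $\ell$, and a new study of $N\ge\ell$ pairs, the minimax rates are

$$\text{error in the distance}\asymp\frac{(k/\ell)^{3/4}}{\sqrt{\log\ell}},\qquad 1-\text{accuracy}\asymp\min\Big\{1,\ \Big(\frac k\ell\Big)^{1/2}\Big(\frac{\log N}{\log\ell}\Big)^{1/3}\Big\}. \tag{2}$$

The exponent $3/4$ lies between the exponent $1/2$ of regular estimation and the exponent $1$ familiar from noiseless classification. It arises from long cycles of exchanges that the expert narrowly rejected. When $N$ is polynomial in $\ell$, the second rate shows that order $k/\epsilon^2$ expert pairs are necessary and sufficient for accuracy $1-\epsilon$, for small $\epsilon$.

## 2. Method.

A *pool of size $n$* consists of independent treated units $x_1,\dots,x_n\sim N(\mu_t,I_p)$ and controls $y_1,\dots,y_n\sim N(\mu_c,I_p)$. For symmetric $A\ne0$, let $\pi_A$ minimize $\sum_i d_A(x_i,y_{\pi(i)})$ over permutations. Equivalently, it maximizes the score $\sum_i x_i^TAy_{\pi(i)}$. It is almost surely unique. It is unchanged by translating either group or by multiplying $A$ by a positive number.

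We observe one pool of size $\ell$ together with $\pi_A$. We must then match an independent pool of size $N$. Let $\mathcal L$ be the space of either diagonal or symmetric $p\times p$ matrices, and let $k=\dim\mathcal L$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ hides only such constants.

ASSUMPTION 1. *The sizes satisfy $\ell_0\le\ell\le N$, for a sufficiently large absolute constant $\ell_0$, and $p\ge4(\log N)^{10}$. The expert's matrix belongs to*

$$\Theta=\{A\in\mathcal L:\ A\succeq0,\ \|A\|_F=1,\ \|A\|_2\le(\log N)^{-5}\}.$$

For example, $\Theta$ contains every normalized weighted Euclidean distance whose weights are within a factor $\kappa$ of each other, provided $p\ge\kappa^2(\log N)^{10}$.

### 2.1. *Distance Metric Learning and Random Matching.*

Xing et al. (2002) and Bar-Hillel et al. (2005) learn distances from similarity judgments. Parikh, Rudin and Volfovsky (2022) learn them from outcomes. Zhang, Shi and Huang (n.d.) fit a rank-one distance to an expert who selects nearest neighbors. A later version of their work (2024) allows $p$ to grow and, for bounded covariance, places the estimator within order $\sqrt{p/\ell}$ of its larger-sample counterpart. We keep their question and their accuracy criterion, but use a high-rank distance and one-to-one optimal matching. Our observed pairs are therefore dependent.

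Inverse optimal transport recovers costs from a population coupling or from independent draws of one (Dupuy and Galichon, 2014; Peyré, Poon and Tron, 2026). In our model, the optimal population map is the same translation for every positive definite $A$. The information about $A$ comes from optimality within the finite pool.

For assignment problems with independent edge costs, Aldous (2001) proved that nearly optimal matchings share most of their pairs. Chatterjee and Ray (2024) study related stability questions. Aldous and Percus (2003) predicted that changing a fraction $\delta$ of the pairs costs order $\delta^3$. That exponent guides our analysis.

Our proof starts from two recent ideas. Mordant (2026) uses a rooted shortest-path description of the dual solution, and a comparison with independent rows, for independent uniform costs. Xu (2026) proves a Dirichlet law for dual cell masses under general costs. Lemma A.1 combines these in the form we need. The construction in Proposition A.6 uses depth-first search as in Krivelevich and Sudakov (2013). It builds paths before closing cycles, as do Ding et al. (2021). We know of no earlier result giving either rate in (2).

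### 2.2. *Proposed Method.*

Label the training controls so that the expert pairs $x_i$ with $y_i$. Call $\hat A\in\mathcal L$ *compatible* if $\|\hat A\|_F=1$ and this matching is optimal under $d_{\hat A}$. By assignment duality, such a matrix is obtained by finding $B\in\mathcal L$ and $u\in\mathbb R^\ell$ with

$$\operatorname{tr}B=1,\qquad x_i^TBy_i-u_i\ \ge\ x_j^TBy_i-u_j\quad\text{for all }i,j, \tag{3}$$

and setting $\hat A=B/\|B\|_F$. This is a standard inverse linear program (Ahuja and Orlin, 2001). It is feasible because $A/\operatorname{tr}A$ solves it. One may also impose $B\succeq0$, since our guarantees apply to every compatible matrix.

### 2.3. *Asymptotic Property of $\hat A$.*

THEOREM 2.1. *Suppose Assumption 1 holds and $k\le c\ell$. With probability at least $1-C\ell^{-2}$, every compatible $\hat A$ satisfies*

$$\|\hat A-A\|_F\le C\,\frac{(k/\ell)^{3/4}}{\sqrt{\log\ell}}.$$

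*Moreover, with the infimum taken over all estimators,*

$$\inf_{\tilde A}\sup_{A\in\Theta}E\|\tilde A-A\|_F\asymp\frac{(k/\ell)^{3/4}}{\sqrt{\log\ell}}.$$

The Appendix makes the following outline precise. Put $\beta=\sqrt{\log\ell}$. The cheapest matchings that change a fraction $\delta$ of the pairs lose about $\ell\delta^3/\beta$ in score. Perturbing $A$ by $\theta$ lets one of them gain about $\theta\ell\delta^{3/2}$. Gain and loss balance at $\delta=(\beta\theta)^{2/3}$. The choice among these matchings carries about $\ell\delta^2$ units of information, and setting $\ell\delta^2=k$ gives the rate.

### 2.4. *Self-taught Learning.*

Zhang, Shi and Huang also add confidently predicted pairs to the training set and refit. The lower bounds in Theorems 2.1 and 3.2 allow any number of additional independent unmatched units, whose distribution does not depend on $A$. In this model, self-taught learning may help a suboptimal estimator, but it cannot improve the order of either rate.

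## 3. Results.

For two matchings of the same pool, let $\Delta(\pi,\pi')$ be the fraction of treated units that receive different controls. Matching accuracy is $1-\Delta$.

### 3.1. *Sensitivity to the Distance.*

The first result converts error in the distance into error in the pairs.

THEOREM 3.1. *Consider a pool of size $n\ge\ell_0$. Fix symmetric matrices $A,B$ of unit Frobenius norm with $\|A\|_2\le(\log n)^{-5}$, and put*

$$\rho=\big(\sqrt{\log n}\,\|A-B\|_F\big)^{2/3}.$$

*With probability at least $1-Cn^{-2}$,*

$$\Delta(\pi_A,\pi_B)\le C\big(\rho+\sqrt{(\log n)/n}\big).$$

*If $C\sqrt{(\log n)/n}\le\rho\le c$, then also $\Delta(\pi_A,\pi_B)\ge c\rho$ with probability at least $1-Cn^{-2}$.*

Within this range, an error of the usual order $\sqrt{k/\ell}$ in the distance loses a fraction of order $(k\log N/\ell)^{1/3}$ of the new pairs. The faster rate of Theorem 2.1 therefore improves the exponent of the matching error too.

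### 3.2. *Matching Accuracy.*

THEOREM 3.2. *Under Assumption 1, on the new pool of size $N$,*

$$\inf_{\tilde\pi}\sup_{A\in\Theta}E\,\Delta(\tilde\pi,\pi_A)\asymp\min\Big\{1,\ \Big(\frac k\ell\Big)^{1/2}\Big(\frac{\log N}{\log\ell}\Big)^{1/3}\Big\}.$$

*The infimum is over all rules that use the training data and the new pool, whether or not they estimate a distance. The rule $\pi_{\hat A}$ attains the rate for any compatible $\hat A$ selected from the training data.*

For weighted Euclidean distances with $\log N\asymp\log\ell$, this rate depends only on $p/\ell$. This is a rigorous counterpart, in our model, of the proportional growth seen in the simulations of Zhang, Shi and Huang.

### 3.3. *Robustness and Scope.*

The upper bounds use only that $\mathcal L$ is a linear space of symmetric matrices of dimension $k\ge\log N$. They therefore also hold when both groups have a common nonsingular covariance $\Sigma$, with the conditions and the loss applied to $\Sigma^{1/2}A\Sigma^{1/2}$. Solving (3) does not require $\Sigma$.

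We do not treat non-Gaussian covariates, unequal groups or experts who make mistakes. The constants and the power of the logarithm in Assumption 1 are not optimized, so the theorems give orders of growth rather than numerical guarantees for small studies.

## REFERENCES

Ahuja, R. K. and Orlin, J. B. (2001). Inverse optimization. *Operations Research*, 49:771–783.

Aldous, D. (2001). The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18:381–418.

Aldous, D. and Percus, A. G. (2003). Scaling and universality in continuous length combinatorial optimization. *Proceedings of the National Academy of Sciences*, 100:11211–11215.

Bar-Hillel, A., Hertz, T., Shental, N. and Weinshall, D. (2005). Learning a Mahalanobis metric from equivalence constraints. *Journal of Machine Learning Research*, 6:937–965.

Chatterjee, S. and Ray, S. (2024). On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513.

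Ding, J., Wu, Y., Xu, J. and Yang, D. (2021). The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383.

Dupuy, A. and Galichon, A. (2014). Personality traits and the marriage market. *Journal of Political Economy*, 122:1271–1319.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Krivelevich, M. and Sudakov, B. (2013). The phase transition in random graphs: A simple proof. *Random Structures & Algorithms*, 43:131–138.

Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.

Parikh, H., Rudin, C. and Volfovsky, A. (2022). MALTS: Matching after learning to stretch. *Journal of Machine Learning Research*, 23(240).

Peyré, G., Poon, C. and Tron, O. (2026). Second-order geometry of optimal transport: Cost identifiability and stability. arXiv:2604.22670.

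Rosenbaum, P. R. (1989). Optimal matching for observational studies. *Journal of the American Statistical Association*, 84:1024–1032.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501.

Xing, E., Ng, A., Jordan, M. and Russell, S. (2002). Distance metric learning with application to clustering with side-information. *Advances in Neural Information Processing Systems*, 15.

Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599.

Zhang, H., Shi, J. and Huang, J. (n.d.). Supervised distance based matching algorithm to evaluate the effect of public health interventions. Manuscript.

Zhang, H., Shi, J. and Huang, J. (2024). Learning covariate importance for matching in policy-relevant observational research. arXiv:2403.12367.

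## Appendix.

Consider a pool of sufficiently large size $n$, with both means zero. Put $\beta=\sqrt{\log n}$ and $\eta=\beta^{-6}$. Fix a symmetric $A$ with $\|A\|_F=1$ and $\|A\|_2\le\beta^{-10}$, and write $a_i=Ax_i$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. We use the standard bound $\Pr(|Z|>s\,\mathrm{sd}(Z))\le Ce^{-cs}$ for a centered Gaussian polynomial $Z$ of degree two.

Relabel the controls so that $\pi_A$ is the identity. A permutation $\sigma$ now denotes the matching that gives $y_i$ to $x_{\sigma(i)}$. Define

$$D(\sigma)=\#\{i:\sigma(i)\ne i\},\qquad R(\sigma)=\sum_i\langle a_i-a_{\sigma(i)},y_i\rangle,\qquad G_H(\sigma)=\sum_i\langle H(x_{\sigma(i)}-x_i),y_i\rangle.$$

The optimal matching for $A+\vartheta H$ maximizes $\vartheta G_H-R$.

### A.1. *The Dual Tree.*

Give the arc $i\to j$ length $\langle a_i-a_j,y_i\rangle$. By optimality, no cycle has negative length. Choose a root $o$ uniformly at random, and let $u_i$ be the length of a shortest path from $i$ to $o$. We regard $u$ modulo additive constants. Put

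$$r_{ij}(y)=\langle a_i-a_j,y\rangle-u_i+u_j,\qquad \mathcal C_i=\{y:r_{ij}(y)\ge0\text{ for all }j\},\qquad m_i=\gamma(\mathcal C_i).$$

Then $y_i\in\mathcal C_i$ and $R(\sigma)=\sum_i r_{i\sigma(i)}(y_i)$. The *mass* $m(S)$ of a set of vertices is $\sum_{i\in S}m_i$.

For $i\ne j$, let $\nu_{ij}=\nu_{ji}$ be surface measure on $\mathcal C_i\cap\mathcal C_j$, weighted by the Gaussian density and divided by $|a_i-a_j|$. Let $w_{ij}$ be its total mass, with $w_{ii}=0$, and set

$$w_i=\sum_jw_{ij},\qquad P_{ij}=\frac{w_{ij}}{w_i},\qquad \bar\nu_{ij}=\frac{\nu_{ij}}{w_{ij}},\qquad \nu_i=\sum_{j\ne i}P_{ij}\bar\nu_{ij}.$$

A point $y_i\sim\nu_i$ lies on a face shared with another cell. We denote that cell's index by $f(i)$.

LEMMA A.1. *Condition on treated units satisfying*

$$|\langle a_i,a_j\rangle-\mathbf 1_{i=j}|\le\eta\quad\text{for all }i,j. \tag{A.1}$$

*Then $m$ is uniform on the simplex. Given also $(u,o)$, the vectors $(y_i)_{i\ne o}$ have the law of independent draws $y_i\sim\nu_i$, conditioned on the event $\mathcal T$ that the arcs $i\to f(i)$ form a tree directed to $o$.*

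PROOF. The relabelled controls have law $n!\,\gamma^{\otimes n}$ restricted to the set where the identity is optimal. Almost surely all cycles have positive length and shortest paths are unique. The arcs with $r_{ij}(y_i)=0$ then form a tree directed to $o$.

Fix $o$ and such a tree $f$. Up to a null set, the identity is optimal with shortest-path tree $f$ exactly when the $u$ computed from the arcs of $f$ satisfies $y_i\in\mathcal C_i$ for all $i$. For $i\ne o$, split $y_i$ into the length of its tree arc and an orthogonal component. The map from these lengths to $(u_i-u_o)_{i\ne o}$ has determinant $\pm1$. The joint law of $(o,f,u,y)$ is therefore

$$(n-1)!\,du\ \mathbf 1_{\mathcal C_o}(y_o)\gamma(dy_o)\prod_{i\ne o}\nu_{if(i)}(dy_i),$$

where $du$ does not depend on the choice of root. This proves the second claim.

Summing over $o$ and $f$ shows that $u$ has density $(n-1)!\,\tau(u)$, where $\tau$ is the sum over spanning trees of $\prod w_{ij}$. For $j\ne i$ we have $\partial m_i/\partial u_j=w_{ij}$. These derivatives are continuous, since any three of the $a_i$ are linearly independent. By the matrix-tree theorem, $\tau$ is the absolute Jacobian of $u\mapsto(m_1,\dots,m_{n-1})$.

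Also, $-m$ is the gradient of the convex function $\int\max_i(\langle a_i,y\rangle-u_i)\,d\gamma$, so the map is injective where $\tau>0$. Thus $m$ has density at most $(n-1)!$ on a simplex of volume $1/(n-1)!$. It must be uniform. □

On (A.1) we may consequently write $m_i=E_i/\sum_jE_j$, with independent standard exponentials $E_i$ that are independent of the treated units. Let $\mathcal E$ be the event that (A.1) holds and

$$n^{-4}\le m_i\le\beta^4/n\ \text{ for all }i,\qquad\sum_im_i^2\le3/n.$$

The variables in (A.1) have standard deviation at most $\sqrt2\,\beta^{-10}$. Also $\Pr(m_i<n^{-4})\le n^{-3}$. Exponential tails and fourth-moment bounds for $\sum E_i$ and $\sum E_i^2$ handle the remaining conditions. Hence $\Pr(\mathcal E^c)\le Cn^{-2}$.

From now on, normalize $u$ by $\sum_v\bar\Phi(u_v)=1/8$.

LEMMA A.2. *On $\mathcal E$, the following hold for distinct $i,j,v$, for $0<\delta\le1/10$, and for $h\in\mathbb R^p$.*

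*(a) $w_{ij}\asymp\beta m_im_j$.*

*(b) With $\tilde y=y-u_ia_i-u_ja_j$,*

$$\int e^{\langle h,\tilde y\rangle}d\bar\nu_{ij}\le Ce^{C|h|^2},\qquad\int e^{\langle h,\tilde y-u_va_v\rangle-\beta r_{iv}(y)/\delta}d\bar\nu_{ij}\le C\delta m_ve^{C|h|^2}.$$

*Also $\sum_{s=1}^n m_se^{u_s\langle h,a_s\rangle}\le Ce^{C|h|^2}$.*

*(c) $\bar\nu_{ij}\{\min_{s\ne i,j}\beta r_{is}\le\delta\}\ge c\delta$.*

*(d) Under $\bar\nu_{ij}$, the variance of $\langle h,y\rangle$ is at least $c|h^\perp|^2$, where $h^\perp$ is the component of $h$ orthogonal to $a_i$ and $a_j$.*

PROOF. Let $y\sim\gamma$ and $\xi_s=\langle a_s,y\rangle$. The normalization gives $u_s>0$ for all $s$, and $u_{s'}\le2\beta$ for some $s'$. For $s\ne s'$ we have $n^{-4}\le m_s\le\Pr(\xi_s-\xi_{s'}\ge u_s-u_{s'})$, and the variance here is at most 3. Hence $u_s\le7\beta$.

Fix a set $S$ of at most three indices and condition on $\xi_S=u_S+z$. Let $\psi_S(z)$ be the density of $\xi_S$ at that point, and put

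$$F_z(t)=\Pr(\xi_s\le u_s+t\text{ for all }s\notin S\mid\xi_S),\qquad W(t)=\sum_{s\notin S}\bar\Phi(u_s+t).$$

Suppose $|z|,|t|\le100\beta$. Then (A.1) gives $\psi_S(z)\asymp\prod_{s\in S}\varphi(u_s+z_s)$. The remaining coordinates have conditional means $O(\eta\beta)$, variances $1+O(\eta)$, and correlations at most $2\eta$. We claim that

$$1-2W(t)\le F_z(t)\le e^{-W(t)/2}+e^{-\beta^3/2}. \tag{A.2}$$

In this range, moving a threshold by $o(1/\beta)$ changes its normal tail by a factor $1+o(1)$. The left side is then a union bound.

For the right side we use Slepian's (1962) inequality: increasing the correlations of a standardized Gaussian vector increases its joint distribution function. Replace the standardized coordinates by $\sqrt{2\eta}\,Z+\sqrt{1-2\eta}\,Z_s$, with independent standard normals $Z,Z_s$. Outside the event $Z<-\beta^{3/2}$, the constraints imply $Z_s\le u_s+t+O(\beta^{-3/2})$. This proves (A.2).

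The measures we need have the following descriptions.

- For $\gamma$ restricted to $\mathcal C_i$, take $S=\{i\}$ and $z=t$.
- For $\nu_{ij}$, take $S=\{i,j\}$ and $z=(t,t)$.
- For $\nu_{ij}$ with $r=r_{iv}(y)\ge0$ recorded, take $S=\{i,j,v\}$ and $z=(t,t,t-r)$.

In each case, restrict the conditional law of $y$ to the event defining $F_z(t)$, and integrate against $\psi_S(z)\,dt$ or $\psi_S(z)\,dt\,dr$. Set $r=0$ in the first two cases.

By (A.2), $F_z(t)\ge3/4$ for $t\ge0$ in the stated range. Integrating over $t\in[0,1/\beta]$ gives

$$m_i\ge c\varphi(u_i)/\beta,\qquad w_{ij}\ge c\varphi(u_i)\varphi(u_j)/\beta.$$

Since $m_i\le\beta^4/n$, it follows that $u_i\ge\beta$.

For $b\ge0$ we have $\bar\Phi(u-b)\ge e^{bu-b^2/2}\bar\Phi(u)$. So $W(t)\ge e^{\beta\min(|t|,\beta)/2}/9$ for $t\le0$. Then (A.2) gives $F_z(t)\le Ce^{-100\beta|t|}$ for $-100\beta\le t\le0$. Using $\varphi(u+z)=\varphi(u)e^{-uz-z^2/2}$, we obtain in all three cases

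$$\psi_S(z)\sqrt{F_z(t)}\le Ce^{-\beta|t|+7\beta r-|z|^2/3}\prod_{s\in S}\varphi(u_s). \tag{A.3}$$

This also holds for $|z|>100\beta$, because there $\psi_S(z)\le e^{-0.37|z|^2}$, while $\prod_S\varphi(u_s)\ge ce^{-74\beta^2}$.

Integrating (A.3) gives $m_i\asymp\varphi(u_i)/\beta$ and $w_{ij}\asymp\varphi(u_i)\varphi(u_j)/\beta$. This proves (a).

Given $\xi_S$, the projection of $y$ on the span of $(a_s)_{s\in S}$ is within $2|z|+1$ of $\sum_Su_sa_s$. The orthogonal part is standard Gaussian. By Cauchy–Schwarz, the conditional integral of $\exp\langle h,y-\sum_Su_sa_s\rangle$ over the event defining $F_z(t)$ is at most

$$e^{|h|(2|z|+1)+|h|^2}\sqrt{F_z(t)}\le Ce^{|z|^2/3+C|h|^2}\sqrt{F_z(t)}.$$

Now (A.3) and $\int_0^\infty e^{7\beta r-\beta r/\delta}dr\le4\delta/\beta$ give the first two bounds in (b).

For the third, indices with $\beta|\langle h,a_s\rangle|\le|h|$ contribute at most $e^{7|h|}$. If there are $q$ other indices, their Gram matrix gives $q/\beta^2\le1+q\eta$, so $q\le2\beta^2$. They contribute at most $2\beta^6n^{-1}e^{14\beta|h|}\le Ce^{98|h|^2}$.

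For (c), integrate $\psi_S(z)F_z(t-r)$ over $t\in[1/\beta,2/\beta]$ and $r\in[0,\delta/\beta]$. This shows that, with $\bar\nu_{ij}$-probability at least $c\delta m_v$, the minimum is attained at $v$ and is at most $\delta$. Sum these disjoint events over $v$.

For (d), the event $t\in[0,1/\beta]$ has $\bar\nu_{ij}$-probability at least $c$. Given such a $t$, the orthogonal part of $y$ is a standard Gaussian conditioned on an event of probability at least $3/4$. The density of $\langle h,y\rangle$ is then at most $1/|h^\perp|$, so its conditional variance is at least $|h^\perp|^2/12$. □

By (a), $P_{ij}\asymp m_j$ for $j\ne i$. The chain $P$ is reversible, with stationary law $\varpi_i=w_i/\sum_jw_j\asymp m_i$. Its Dirichlet form is at least $c$ times the variance, so its spectral gap is at least $c$. Given $(x,u,o)$, let $\mathbb Q$ be the law of independent $y_i\sim\nu_i$, $1\le i\le n$.

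LEMMA A.3. *On $\mathcal E$, given $(x,u,o)$, the law of $(y_i)_{i\ne o}$ is at most $Cn^4$ times its law under $\mathbb Q$.*

PROOF. Let $1,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $P$. By the matrix-tree theorem, $\mathbb Q(\mathcal T)$ is the principal minor of $I-P$ omitting $o$. This minor equals $\varpi_o\prod_{j\ge2}(1-\lambda_j)$.

For $j\ge2$ we have $-1\le\lambda_j\le1-c$, so $\log(1-\lambda_j)\ge-\lambda_j-C\lambda_j^2$. Also $\sum_{j\ge2}\lambda_j=-1$ and $\sum_{j\ge2}\lambda_j^2\le\sum_{i,j}P_{ij}P_{ji}\le C$. Thus $\mathbb Q(\mathcal T)\ge cn^{-4}$, and Lemma A.1 applies. □

Separate tree arcs from other arcs by defining, for $i\ne j$, the measures

$$\Pi^0_{ij}=\varpi_iP_{ij}\bar\nu_{ij}=\Pi^0_{ji},\qquad\Pi^\delta_{ij}=\varpi_i\sum_{v\ne i,j}P_{iv}\,e^{-\beta r_{ij}/\delta}\,\bar\nu_{iv}.$$

Their sum is $\varpi_ie^{-\beta r_{ij}/\delta}\nu_i$. By Lemma A.2, their total masses satisfy

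$$|\Pi^0_{ij}|\asymp m_im_j,\qquad|\Pi^\delta_{ij}|\le C\delta m_im_j. \tag{A.4}$$

Use the last bound of Lemma A.2(b) to sum over all indices other than $i$ in the first two bounds. This gives

$$\sum_{j\ne i}\int e^{\langle h,y-u_ia_i\rangle}\,d\big(\Pi^0_{ij}+\delta^{-1}\Pi^\delta_{ij}+\delta^{-1}\Pi^\delta_{ji}\big)\le Cm_ie^{C|h|^2}. \tag{A.5}$$

### A.2. *Nearly Optimal Matchings.*

PROPOSITION A.4. *If $\sqrt{(\log n)/n}\le\delta\le1/10$, then with probability at least $1-Cn^{-2}$,*

$$\sum_\sigma\exp\{\delta D(\sigma)-\beta R(\sigma)/\delta\}\le e^{Cn\delta^2}.$$

PROOF. Condition on $(x,u,o)$ in $\mathcal E$. For $j\ne i$ let $U_{ij}=E_{\mathbb Q}e^{-\beta r_{ij}(y_i)/\delta}$, and let $U_{ii}=0$. By (A.4), $U_{ij}\asymp m_j$ off the diagonal, and the row sums lie in $[1,1+C\delta]$. The factor of an arc leaving $o$ is at most $1\le Cn^4U_{oj}$. By Lemma A.3, the sum in question has conditional expectation at most

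$$Cn^8\sum_\sigma e^{\delta D(\sigma)}\prod_{\sigma(i)\ne i}U_{i\sigma(i)}.$$

List the nontrivial cycles of $\sigma$ in order, each from a chosen starting vertex. If their lengths are $d_1,\dots,d_q$, with sum $D$, this can be done in $q!\prod_s d_s$ ways. Bound the closing arc of each cycle by $C$ times the mass of its starting vertex. For fixed lengths, the total weight of all lists is then at most

$$C^q(1+C\delta)^D\Pr(V_1,\dots,V_D\text{ are distinct}).$$

Here $V_t$ is drawn from $m$ at the start of a cycle, and otherwise from the normalized row of $U$ at $V_{t-1}$. In either case it equals any given $j\ne V_{t-1}$ with conditional probability at least $cm_j$.

Call $j$ *heavy* if $m_j\ge1/(2n)$. Heavy vertices carry at least half the mass. Except with probability $Ce^{-cD}$, the first half of the sequence has at least $cD$ heavy terms. While the sequence remains distinct, each later term repeats one of these with conditional probability at least $cD/n$. So the probability of distinctness is at most $Ce^{-cD^2/n}$.

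Finally, $\max_D(C\delta D-cD^2/n)\le Cn\delta^2$ and $\sum_q(C\sum_{d\le n}1/d)^q/q!\le n^C$. Markov's inequality and $n\delta^2\ge\log n$ finish the proof. □

Now fix a symmetric $H$ with $\|H\|_F=1$ and $\operatorname{tr}(HA)=0$. Put

$$h_i=Hx_i,\qquad b_i=|h_i|,\qquad g_i(y)=\langle h_i,y-u_ia_i\rangle,\qquad g_{ij}=g_j-g_i.$$

The centering terms cancel around cycles, so $G_H(\sigma)=\sum_ig_{i\sigma(i)}(y_i)$. We call $g_{ij}(y_i)$ the *gain* of the arc $i\to j$. Below, $\delta_0$ is a sufficiently small absolute constant. The event $\mathcal E$ does not depend on $H$.

PROPOSITION A.5. *Let $\delta\le\delta_0$ and $\log n\le t\le n\delta^2$. On $\mathcal E$, outside an event of probability at most $Ce^{-t}$, every $\sigma$ satisfies*

$$\sqrt\delta\,G_H(\sigma)\le\beta R(\sigma)/\delta+C\{\delta D(\sigma)+n\delta^3+t\}.$$

PROOF. On $\mathcal E$, outside an event of probability $Ce^{-t}$,

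$$\sum_i(\delta b_i^2-1)_+\le Cn\delta^3+t,\qquad\sum_im_i\min(\delta^2b_i^4,1)\le C\delta^2,\qquad\max_j|g_{oj}(y_o)|\le Ct. \tag{A.6}$$

The first bound follows by exponential Markov, since $Ee^{b_i^2/4}\le\sqrt2$ gives $Ee^{(\delta b_i^2-1)_+}\le1+C\delta^3$. For the second, use $E\exp\{E_i\min(\delta^2b_i^4,1)/2\}\le1+3\delta^2$ and $\Pr(\sum E_i<n/2)\le e^{-cn}$. For the third, the variables $\langle h_i,y_j\rangle$, in the original labels, and $\beta\langle h_i,a_i\rangle$ are centered quadratic polynomials of variance at most one. Apply a union bound and $u_i\le7\beta$.

Condition on $(x,u,o)$ in $\mathcal E$ satisfying the first two bounds. Let $\kappa_i=K(\delta b_i^2-1)_+$, with $K$ a large constant. Define kernels with zero diagonal by

$$\varpi_iM^*_{ij}=e^{-\kappa_i-\kappa_j}\int e^{\sqrt\delta g_{ij}}\,d\Pi^*_{ij},\qquad *\in\{0,\delta\}.$$

Let $M'$ have entries $M'_{oj}=\delta m_j$ for $j\ne o$, and zero elsewhere. Put $M=M^0+M^\delta+M'$. We use the Hilbert–Schmidt norm on $L^2(\varpi)$, given by $\|M\|_{HS}^2=\sum_{i,j}(\varpi_iM_{ij})^2/(\varpi_i\varpi_j)$.

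Cauchy–Schwarz, (A.4), (A.5) and $|g_{ij}|\le2\max(|g_i|,|g_j|)$ give

$$\|M^0\|_{HS}^2+\delta^{-2}\|M^\delta\|_{HS}^2\le C\sum_im_ie^{C\delta b_i^2-2\kappa_i}\le C.$$

Also $\|M'\|_{HS}\le C\delta$.

Since $\Pi^0$ is symmetric and $g_{ij}=-g_{ji}$, the symmetric part of $M^0$ is entrywise at most $P+Z$, where

$$\varpi_iZ_{ij}=e^{-\kappa_i-\kappa_j}\int\{\cosh(\sqrt\delta g_{ij})-1\}\,d\Pi^0_{ij}.$$

The same estimates, together with $(\cosh s-1)^2\le s^4e^{2|s|}$, give

$$\|Z\|_{HS}^2\le C\sum_im_i\delta^2b_i^4e^{C\delta b_i^2-2\kappa_i}\le C\sum_im_i\min(\delta^2b_i^4,1)\le C\delta^2.$$

Evaluating the quadratic form of $M$ at a nonnegative Perron eigenvector bounds its spectral radius by $1+C\delta$. The squared moduli of its eigenvalues sum to at most $\|M\|_{HS}^2$. Therefore $\operatorname{tr}(M^d)\le Ce^{C_1\delta d}$ for all integers $d\ge2$, with $C_1$ absolute.

Let $G'(\sigma)$ be $G_H(\sigma)$ without the gain of the arc leaving $o$. Since $n^5M'_{oj}\ge1$ for $j\ne o$, Lemma A.3 gives

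$$E\sum_\sigma e^{\sqrt\delta G'(\sigma)-\beta R(\sigma)/\delta-C_1\delta D(\sigma)-2\sum_i\kappa_i}\le Cn^9\exp\Big\{\sum_{d=2}^n\frac{e^{-C_1\delta d}\operatorname{tr}(M^d)}d\Big\}\le n^C.$$

Apply Markov's inequality at level $e^tn^C$, and then use (A.6). □

### A.3. *An Improving Cycle.*

The next proposition shows that the gain allowed by Proposition A.5 is attained up to a constant. Its failure probability is small enough for a union bound over directions $H$.

PROPOSITION A.6. *Let $\delta\le\delta_0$ and $n\delta^2\ge C\log n$. On $\mathcal E$, outside an event of probability at most $e^{-cn\delta^2}$, there is a $\sigma$ with*

$$D(\sigma)\le n\delta,\qquad\beta R(\sigma)\le Cn\delta^3,\qquad G_H(\sigma)\ge cn\delta^{3/2}.$$

PROOF. Put $L=\lceil1/\delta\rceil$ and $T=\lfloor\epsilon_2n/L^2\rfloor$, where the small constant $\epsilon_2$ is chosen in Step 4. Here $o(1)$ denotes a quantity that tends to zero uniformly as $L,T,n\to\infty$ with all constants fixed. It can be made small by decreasing $\delta_0$ and increasing $\ell_0$.

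*Step 1: preparation.* Paley–Zygmund gives $\Pr(|h_j-h_i|\ge1)\ge1/12$. Since $\operatorname{tr}(HA)=0$, the inner products of $h_i,h_j$ with $a_i,a_j$ have mean zero and variance at most $2\|A\|_2^2$. Hence the event

$$E_i\ge1,\qquad E_j\ge1,\qquad|(h_j-h_i)^\perp|\ge1/2$$

has probability at least $c$. A $U$-statistic with a kernel of order two in $[0,1]$ falls below its mean by $s$ with probability at most $e^{-2\lfloor n/2\rfloor s^2}$ (Hoeffding, 1963). So, except with probability $Ce^{-cn}$, these pairs have $m\otimes m$-mass at least $c$.

Condition on $(x,u,o)$ in $\mathcal E$ with this property and with the second bound of (A.6), taken at $t=n\delta^2$. The vertices with $\delta b_i^2>1$ then have mass at most $C\delta^2$. Put them and $o$ into a set $\mathcal U$ of *used* vertices, so that initially $Lm(\mathcal U)=o(1)$.

Our cycle will avoid this initial set, so we may reset $h_i=0$ on it. After this change $\sum m_ib_i^4\le C$, and the pairs above still have mass at least $c$.

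*Step 2: a random walk.* At vertex $V_t$, draw a fresh $Y_t\sim\nu_{V_t}$ and move to the other cell $V_{t+1}$ containing it. Let $S_t=\sum_{s<t}g_{V_sV_{s+1}}(Y_s)$.

First start the walk from $\varpi$. Time reversal shows that $S_t$ has a symmetric law. By (A.5), the increments have bounded second moment. Let $\bar g(i)$ be the mean increment from $i$. The spectral gap gives a solution of $(I-P)\chi=\bar g$ with $\|\chi\|_{L^2(\varpi)}\le C$. Since $S_t+\chi(V_t)$ is a martingale, Doob's inequality yields

$$E\max_{s\le t}S_s^2\le Ct. \tag{A.7}$$

By Step 1 and Lemma A.2(d), a constant expected fraction of the steps have conditional variance at least $c$ given the trajectory. With probability at least $c$, the conditional variance of $S_t$ is therefore at least $ct$. Given the trajectory, $S_t$ is a sum of independent log-concave variables. It is thus log-concave, and its density is at most the reciprocal of its standard deviation. Together with symmetry, this gives $\Pr(S_t\ge c\sqrt t)\ge c$.

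Call a vertex *regular* if the first increment from it has second moment at most $\sqrt L$. Irregular vertices have mass at most $C/\sqrt L$. From a regular start $v$, the first increment exceeds $L^{1/3}$ in absolute value with probability $o(1)$. The law of $V_1$ is comparable to $\varpi$, except at $v$, which has mass $o(1)$. Consequently there are constants $c_1,q>0$ such that, from every regular start,

$$\Pr(S_L\ge2c_1\sqrt L)\ge2q,\qquad\Pr\Big(\max_{t\le L}|S_t|>\sqrt{TL}\Big)=o(1). \tag{A.8}$$

*Step 3: one trial.* Put $J=\lceil8/q\rceil$. Say that step $t$ has a *branch* with *target* $v$ if $v$ minimizes $r_{V_tv}(Y_t)$ over $v\ne V_t,V_{t+1}$, and this minimum is at most $K/(\beta L)$.

A trial is a walk of $L$ steps from a regular vertex $V_0$, which is counted as used. It *succeeds* if the following hold.

1. $S_t\ge c_1\sqrt L$ throughout the window $(1-\epsilon)L\le t<L$, and $\max_{t\le L}|S_t|\le\sqrt{TL}$.
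2. The window contains at least $J$ branches. The first $J$ have regular targets and gains of absolute value at most $L^{1/3}$.
3. The vertices $V_1,\dots,V_L$ and these $J$ targets are distinct, avoid $\mathcal U$, and have total mass at most $K'L/n$.
4. The first half $V_1,\dots,V_{\lfloor L/2\rfloor}$ has mass at least $c_2L/n$.

We choose the constants so that success has probability at least $q$ whenever $Lm(\mathcal U)\le\epsilon_1$.

By (A.7), choose $\epsilon<1/2$ so that $|S_L-S_t|$ exceeds $c_1\sqrt L$ somewhere in the window with probability at most $q/5$.

By Lemma A.2(c), each step has a branch with conditional probability at least $cK/L$. Choose $K$ so that fewer than $J$ branches occur in the window with probability at most $q/5$. At any time $t\ge1$, the joint law of a branch and its point $Y_t$ is at most $C\Pi^{K/L}$. By (A.4) and (A.5), the probability that some branch in the window has an irregular target or too large a gain is at most $CK(L^{-1/2}+L^{-2/3})=o(1)$.

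At each step, a given vertex $v$ appears as the next vertex or as a target with conditional probability at most $Cm_v$. The expected total mass of the vertices that appear is at most $CL\sum m_v^2\le CL/n$. Choose $K'$ so that the mass bound fails with probability at most $q/5$. The probability of a repetition or a visit to $\mathcal U$ is at most $CL\{m(\mathcal U)+L/n\}$, which is at most $q/5$ for small $\epsilon_1$.

Finally, each step lands on a heavy vertex with conditional probability at least $c$. For small $c_2$, the probability that condition 3 holds and condition 4 fails is therefore $o(1)$. Subtracting all these probabilities from the first bound in (A.8) leaves at least $q$.

*Step 4: a long path.* Work under $\mathbb Q$ and run trials by reading the vectors $y_i$. Stop a trial as a failure as soon as its next vertex or target would violate condition 3. Every vector read is then fresh, so the success probability of Step 3 applies conditionally on the past. Add the visited vertices to $\mathcal U$.

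Maintain a stack. After a success, put the $J$ targets on the stack and in $\mathcal U$. Their vectors remain unread until they are used as starts. Start each trial by removing the top entry. If the stack is empty, start at an unused regular vertex of mass at most $12/n$. Such a vertex exists because vertices of larger mass have total mass at most $1/4$.

Each trial adds at most $(K'+12)L/n$ to $m(\mathcal U)$. Choose $\epsilon_2\le1/2$ so that $Lm(\mathcal U)\le\epsilon_1$ throughout $2T$ trials.

Run $T$ trials. Except with probability $e^{-cT}$, at least $qT/2$ succeed, and the stack then holds at least $JqT/2-T\ge3T$ entries. By the last-in, first-out rule, all entries are targets of trials in a single chain of successful trials, each starting at a target of its predecessor. The entries appear in the order of this chain, with at most $J$ from each trial. The top $T$ entries therefore come from positions at least $2T/J$ in the chain.

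*Step 5: closing the path.* Let $\mathcal B$ be the union of the first halves of the first $\lfloor T/J\rfloor$ trials in the chain. By condition 4, $m(\mathcal B)\ge c/L$.

From each of the top $T$ entries in turn, run a walk for at most $L$ steps. Stop if it meets $\mathcal U$ or itself, or would exceed the mass bound in condition 3. Add its earlier vertices to $\mathcal U$.

By the estimates of Step 3, each walk survives all $L$ steps with conditional probability at least $1/2$. While it survives, each step enters $\mathcal B$ with probability at least $c/L$. By (A.8), it therefore ends in $\mathcal B$ with gain at least $-\sqrt{TL}$ with conditional probability at least $c$. Some walk does so, except with probability $e^{-cT}$.

Follow the chain from the point where this walk enters $\mathcal B$ to the start of the walk, and then follow the walk. This is a simple cycle $\sigma$ avoiding the initial used set. It has at most $(T+1)L\le n\delta$ vertices. Only its branches, at most $T$ in number, contribute to $R$. Hence $\beta R(\sigma)\le KT/L\le Cn\delta^3$.

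The cycle passes through at least $T/J$ trials, each gaining at least $c_1\sqrt L/2$ from its start to its target. Entering the first trial partway loses at most $\sqrt{TL}$. Thus

$$G_H(\sigma)\ge\frac{c_1T\sqrt L}{2J}-2\sqrt{TL}\ge cn\delta^{3/2}.$$

The construction never reads $y_o$. Lemma A.3 transfers it to the true law at the cost of a factor $Cn^4$ in the failure probability. This factor is absorbed because $n\delta^2\ge C\log n$. □

### A.4. *Proofs of the Theorems.*

PROOF OF THEOREM 3.1. We may assume $0<\rho\le c$, since otherwise the upper bound is trivial. Then $B$ is a positive multiple of $A+\vartheta H$, with $H$ as above and $\vartheta\asymp\|A-B\|_F$. Put

$$\delta=\max\big\{(2\beta\vartheta)^{2/3},\ \sqrt{2(\log n)/n}\big\}.$$

Let $\sigma$ represent $\pi_B$. Since $R(\sigma)\le\vartheta G_H(\sigma)$, Proposition A.5 with $t=2\log n$ gives

$$\beta R(\sigma)/\delta\le\tfrac12\sqrt\delta\,G_H(\sigma)\le C\{\delta D(\sigma)+n\delta^3+\log n\}. \tag{A.9}$$

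Proposition A.4 at scale $K\delta$ gives $K\delta D(\sigma)\le\beta R(\sigma)/(K\delta)+CK^2n\delta^2$. For a sufficiently large constant $K$, these inequalities imply

$$D(\sigma)\le Cn\delta,\qquad\beta R(\sigma)\le Cn\delta^3, \tag{A.10}$$

with probability at least $1-Cn^{-2}$. This proves the upper bound.

In the range of the lower bound, $\delta=(2\beta\vartheta)^{2/3}\asymp\rho$. Proposition A.6 at scale $\epsilon\delta$, for a small constant $\epsilon$, supplies $\sigma'$ with

$$\beta\{\vartheta G_H(\sigma')-R(\sigma')\}\ge(c\epsilon^{3/2}-C\epsilon^3)n\delta^3\ge c'n\delta^3.$$

Its failure probability on $\mathcal E$ is at most $n^{-2}$ in this range. Since $\sigma$ maximizes $\vartheta G_H-R$, we obtain $\sqrt\delta\,G_H(\sigma)\ge2c'n\delta^2$. The terms $n\delta^3$ and $\log n$ in (A.9) are sufficiently small multiples of $n\delta^2$. Hence $D(\sigma)\ge cn\delta$. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 2.1 AND 3.2. Take $n=\ell$ and $n\delta^2=Kk$. The unit sphere of $\{H\in\mathcal L:\operatorname{tr}(HA)=0\}$ has an $\epsilon$-net with at most $(3/\epsilon)^k$ points. For any fixed $\epsilon\le1/2$, choose $K$ so large that Proposition A.5, with $t=n\delta^2$, and Proposition A.6 hold at every net point with probability at least $1-Cn^{-2}$. The requirement $\delta\le\delta_0$ follows from $k\le c\ell$.

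Let $\sigma$ be the cycle supplied for a net point $H_0$. Proposition A.5 gives $G_H(\sigma)\le Cn\delta^{3/2}$ at every net point $H$. The linear functional $H\mapsto G_H(\sigma)$ therefore has norm at most $2Cn\delta^{3/2}$. This constant does not depend on $\epsilon$ or $K$. We may thus fix $\epsilon$ so that $G_H(\sigma)\ge cn\delta^{3/2}$ for all unit $H$ within $\epsilon$ of $H_0$. It follows that every unit $H$ has a cycle with

$$G_H(\sigma)\ge cn\delta^{3/2},\qquad0<\beta R(\sigma)\le Cn\delta^3.$$

Write a compatible matrix as $\hat A=A\cos\theta+H\sin\theta$, with $\theta\in[0,\pi]$. Compatibility requires $G_H(\sigma)\sin\theta\le R(\sigma)\cos\theta$. Hence $\theta<\pi/2$ and $\tan\theta\le C\delta^{3/2}/\beta$. This is the probability bound of Theorem 2.1. The expectation bound follows because the error never exceeds 2.

For Theorem 3.2, the case $k>c\ell$ is trivial. Otherwise condition on the training data and apply Theorem 3.1 to the new pool with $B=\hat A$. The term $\sqrt{(\log N)/N}$ is at most $\sqrt{k/\ell}$. □

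PROOF OF THE LOWER BOUNDS IN THEOREMS 2.1 AND 3.2. There are at least $e^{ck}$ traceless matrices $H_\alpha\in\mathcal L$ with

$$\|H_\alpha\|_F=1,\qquad\|H_\alpha\|_2\le C/\sqrt p,\qquad\|H_\alpha-H_{\alpha'}\|_F\ge1/2\quad(\alpha\ne\alpha').$$

In the diagonal case, normalize sign vectors of the form $(s,-s)$, adding a zero if $p$ is odd. In the symmetric case, normalize sign matrices with zero diagonal, at least half of which have operator norm at most $C\sqrt p$. In both cases, greedily select sign patterns that differ in at least one eighth of their positions.

Put $A_0=I/\sqrt p$ and $A_\alpha=A_0\cos\theta+H_\alpha\sin\theta$, where

$$0<\theta\le\epsilon\,\frac{\min(1,k/\ell)^{3/4}}{\sqrt{\log\ell}}. \tag{A.11}$$

For a small constant $\epsilon$, these matrices lie in $\Theta$ and their pairwise distances are of order $\theta$.

Choose $\alpha$ uniformly. It is independent of all covariates, including those of additional unmatched units. The mutual information between $\alpha$ and the data is therefore at most the conditional entropy of $\pi_{A_\alpha}$ given the training pool. We bound this entropy with a coding distribution, in the manner of Yang and Barron (1999).

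Apply the proof of Theorem 3.1 with $n=\ell$ to $(A_0,A_\alpha)$. Its $\delta$ is the same for all $\alpha$, and $n\delta^2\le C\epsilon^{4/3}k+2\log n$. With $R$ computed from $A_0$, define a distribution on matchings by

$$Q(\sigma)\propto e^{-\beta R(\sigma)/\delta}.$$

It depends only on the pool. By Proposition A.4 and (A.10), for each $\alpha$ it gives $\pi_{A_\alpha}$ mass at least $e^{-Cn\delta^2}$, except with probability $Cn^{-2}$. Coding with the equal mixture of $Q$ and the uniform distribution bounds the conditional entropy by

$$\log2+Cn\delta^2+Cn^{-2}\log n!\ \le\ C\epsilon^{4/3}k+C\log n.$$

Recall that $k\ge(\log n)^{10}$. For small $\epsilon$, Fano's inequality shows that every procedure misidentifies $\alpha$ with probability at least $1/2$.

Take equality in (A.11). Rounding an estimator to the nearest $A_\alpha$ shows that its worst-case expected error is at least $c\theta$. This completes Theorem 2.1.

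For Theorem 3.2, let $\rho_*$ denote the claimed rate and take

$$\theta=\epsilon\min\Big\{\frac{(k/\ell)^{3/4}}{\sqrt{\log\ell}},\ \frac1{\sqrt{\log N}}\Big\}.$$

This satisfies (A.11), and $(\theta\sqrt{\log N})^{2/3}=\epsilon^{2/3}\rho_*$. Also $\rho_*\ge\min(1,\sqrt{k/N})$, which exceeds any fixed multiple of $\sqrt{(\log N)/N}$ once $\ell_0$ is large. The lower bound of Theorem 3.1 therefore applies on the new pool, and gives

$$E\,\Delta(\pi_{A_\alpha},\pi_{A_{\alpha'}})\ge c\rho_*\quad(\alpha\ne\alpha').$$

Given the training data, any additional units and any randomization, a matching rule is a function of the new pool. Expected $\Delta$ is a pseudometric on such functions. Round the rule to the nearest $\pi_{A_\alpha}$ in this pseudometric. Whenever the resulting index is wrong, the rule has conditional risk at least $c\rho_*/2$. This happens with probability at least $1/2$, so its worst-case risk is at least $c\rho_*/4$. □
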